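# A Short Regret Proof for Generative Thompson Sampling via Clipped Confidence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bound of Zhang, Cai, Namkoong, and Russo (2025) for contextual Thompson sampling (TS) with a misspecified generative model. Instead of relating regret to information gain, we add and subtract one confidence bound: the posterior mean reward plus an inverse-propensity bonus, clipped at one. This splits regret into three terms, which are controlled by the entropy of the oracle's actions, the error of the model, and the number of actions. The proof recovers the original theorem with the same assumptions and constants. It also gives a stronger bound, in which the penalty for excess prediction loss is replaced by twice the total variation distance between the model and the task distribution.

## 1 Introduction

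Generative TS makes decisions by completing a partially observed dataset. In each round it samples the missing entries from a learned model, fits a policy to the completed data, and follows that policy. The main theorem of Zhang et al. (2025, Theorem 2) bounds its regret by an entropy term plus a penalty for the model's excess prediction loss. The theorem permits arbitrary dependence across actions and time, and any rule for fitting the policy.

The original proof, which is the only one we know at this level of generality, extends the information-ratio analysis of Russo and Van Roy (2016). Under misspecification, the distribution of the agent's action differs from the true posterior of the oracle's action, so the proof tracks both. It i) splits regret using the square roots of these two distributions, ii) bounds one part by an average of KL divergences, which it identifies with a mutual information and sums over time, and iii) bounds the other part by passing from action distributions to posteriors over tasks, and then to priors.

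Our proof needs none of these steps. We use the confidence-bound decomposition of Russo and Van Roy (2014), with a bonus of the kind used in Exp3.P (Auer et al., 2002). This combination has three useful properties. First, two of the three resulting terms can be bounded for *every* algorithm, so misspecification does not affect them. Second, the remaining term is bounded and has mean zero on tasks drawn from the model, so it is controlled directly by total variation. The true posterior of the oracle's action never appears. Finally, the tools are elementary: the proof of the main theorem uses Jensen's inequality, Hoeffding's lemma, and Pinsker's inequality, once each. Section 3 states the results and the idea, and Appendix A contains complete proofs.

## 2 Problem formulation

**Contextual bandit tasks.** We work in the setting of Zhang et al. (2025). A task

$$\tau=\big(Z,\ X_{1:T},\ \{Y^{(a)}_{1:T}\}_{a\in\mathcal A}\big)\sim p^*$$

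consists of prior information, contexts, and potential outcomes for $K=|\mathcal A|$ actions. These variables take values in standard Borel spaces, and their joint law $p^*$ is arbitrary. In round $t$ the agent knows

$$\mathcal H_t=\big(Z,\ (X_i,A_i,Y_i)_{i<t},\ X_t\big),$$

chooses $A_t$, and sees $Y_t=Y_t^{(A_t)}$. We write $\mathcal H_{T+1}$ for the record of all $T$ rounds. The reward of action $a$ is $R_t(a):=R(Y_t^{(a)})\in[0,1]$, where $R$ is a known function.

**Regret.** A fixed measurable rule fits an oracle policy $\pi^*(\cdot\,;\tau)$ to a complete task. Denote the oracle's actions by $S_t:=\pi^*(X_t;\tau)$, and let $S:=(S_1,\dots,S_T)$. This is the vector $\boldsymbol\pi^*(X_{1:T})$ of the original paper. The per-period regret of an algorithm $\mathbb A$ is

$$\Delta(\mathbb A)=\frac1T\sum_{t=1}^T\mathbb E\big[R_t(S_t)-R_t(A_t)\big].$$

**Imputation model.** A model $p_\theta$ specifies a joint distribution of contexts and outcomes given $Z$. We regard it as a distribution over tasks by giving $Z$ its true marginal. With densities taken against a common reference measure, the prediction loss of a model $p$ is

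$$\ell(p)=-\mathbb E\big[\log p\big(X_{1:T},\{Y_{1:T}^{(a)}\}_{a\in\mathcal A}\mid Z\big)\big].$$

Whenever the excess loss is defined, it is an expected log-likelihood ratio:

$$\ell(p_\theta)-\ell(p^*)=\mathrm{KL}(p^*\,\|\,p_\theta).\tag{1}$$

## 3 Generative Thompson Sampling: Algorithm and regret bounds

**The algorithm.** In round $t$, the algorithm $\mathbb A_{\text{TS-Gen}}(p_\theta)$ does the following.

1. Using fresh randomness, draw $\hat\tau_t$ from $p_\theta$ conditioned on the entries of $\tau$ revealed in $\mathcal H_t$.
2. Play $A_t=\pi^*(X_t;\hat\tau_t)$.

Any fixed version of the conditional distribution may be used in the first step.

**Notation.** Logarithms are natural. We write $H(S\mid Z)$ for the conditional entropy of the oracle's actions under the *true* distribution $p^*$. Total variation distance is $\mathrm{TV}(p,p')=\sup_B|p(B)-p'(B)|$.

### 3.1 Regret with the exact model $p^*$

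We begin with the well-specified case, which is Theorem 1 of Zhang et al. (2025).

**Theorem 1 (Regret with an exact imputation model).** *We have*

$$\Delta\big(\mathbb A_{\text{TS-Gen}}(p^*)\big)\le\sqrt{\frac{K\,H(S\mid Z)}{2T}}.$$

*Further, let $r_t=\mathbb E[R_t(S_t)-R_t(A_t)\mid\mathcal H_t]$, and let $I$ denote conditional mutual information. If a constant $\bar\Gamma\ge0$ satisfies $\mathbb E[r_t^2]\le\bar\Gamma\, I(S_t;A_t,Y_t\mid\mathcal H_t)$ for every $t$, then the regret is at most $\sqrt{\bar\Gamma H(S\mid Z)/T}$.*

The almost sure bound on the information ratio assumed in the original statement implies this condition on $\bar\Gamma$. We include the second assertion for completeness, and it plays no part in the proof of the main theorem.

### 3.2 Regret with an approximate model $p_\theta$

We now allow an arbitrary model. Inequality (3) below is the main theorem of Zhang et al. (2025), and (2) is the stronger form that our argument produces.

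**Theorem 2 (Regret with an approximate imputation model).** *For every task distribution $p^*$, model $p_\theta$, and policy fitting rule,*

$$\Delta\big(\mathbb A_{\text{TS-Gen}}(p_\theta)\big)\le\sqrt{\frac{K\,H(S\mid Z)}{2T}}+2\,\mathrm{TV}(p^*,p_\theta).\tag{2}$$

*In particular,*

$$\Delta\big(\mathbb A_{\text{TS-Gen}}(p_\theta)\big)\le\sqrt{\frac{K\,H(S\mid Z)}{2T}}+\sqrt{2\{\ell(p_\theta)-\ell(p^*)\}}.\tag{3}$$

Bound (2) can be informative even when the excess loss is infinite, and the coefficient $2$ on total variation cannot be lowered (Appendix A.5).

**A clipped confidence bound.** Let $q_t(a)$ be the probability that the agent plays $a$ given $\mathcal H_t$, and let $\mu_t(a)=\mathbb E[R_t(a)\mid\mathcal H_t]$ be the true posterior mean reward. For $\lambda>0$, define

$$U_t(a)=\min\Big\{1,\ \mu_t(a)+\frac{\lambda}{8\,q_t(a)}\Big\},\qquad\text{where }\lambda/0=\infty.\tag{4}$$

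This quantity is used only in the analysis. Adding and subtracting it gives

$$R_t(S_t)-R_t(A_t)=\underbrace{R_t(S_t)-U_t(S_t)}_{\text{optimism}}+\underbrace{U_t(S_t)-U_t(A_t)}_{\text{mismatch}}+\underbrace{U_t(A_t)-R_t(A_t)}_{\text{width}}.\tag{5}$$

Appendix A.3 shows that, averaged over rounds, the three terms have expectations at most

$$\frac{H(S\mid Z)}{\lambda T},\qquad 2\,\mathrm{TV}(p^*,p_\theta),\qquad\frac{\lambda K}{8}.$$

Optimizing over $\lambda$ gives (2).

**Why this bound tolerates misspecification.** An action that is rarely played receives a large bonus, so $U_t$ stays optimistic about actions the agent neglects. The agent incurs that bonus only with probability $q_t(a)$, so the expected width stays small. A wrong model may give the oracle's action a tiny probability, and hence an enormous bonus. Clipping keeps the mismatch term in $[-1,1]$ in that case, and it preserves optimism because rewards never exceed one.

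## 4 Related work

**Approximate and generative TS.** The algorithm, Theorem 1, and inequality (3) are due to Zhang et al. (2025). The square-root decomposition in their proof also appears in the analysis of ensemble sampling by Qin et al. (2022), and Wen et al. (2021) prove a related bound for approximate TS. Cai et al. (2024) reduce regret to prediction loss in non-contextual bandits. We take from them the idea of running the same algorithm on real and model-generated tasks. We apply that comparison only to the mismatch term, since applying it to the whole regret does not give (3) (Appendix A.5).

Total variation is used by Simchowitz et al. (2021) to measure prior misspecification, and by Tan et al. (2026) to measure per-round sampling error. Both compare an approximate algorithm with the actual performance of exact TS, whereas (2) compares it with an upper bound on the regret of exact TS. Valdettaro et al. (2026) study finite generation budgets under a well-specified model.

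**Confidence bounds for TS.** Decomposition (5), whose middle term has mean zero under a correct prior, is due to Russo and Van Roy (2014). Lu and Van Roy (2019) construct confidence bounds from mutual information. O'Donoghue and Lattimore (2021) use bonuses that depend on action probabilities, and obtain cumulative regret $O(\sqrt{KT\log K\log T})$ in well-specified stochastic bandits.

**Importance weighting and selection bias.** A bonus proportional to $1/q_t(a)$, chosen to produce an exponential supermartingale, is the device behind Exp3.P (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Lemma 3.1). Zimmert and Lattimore (2019) and Lattimore and György (2021) develop broader links between adversarial bandit analyses and the information ratio. Our Lemma 1 is a standard weighted union bound in expectation, closely related to PAC-Bayesian martingale inequalities (Seldin et al., 2012) and to the selection-bias bounds of Russo and Zou (2016). Our contribution is the choice (4), which lets these familiar devices prove Theorem 2 with no loss in constants.

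## 5 Discussion

The regret bound for generative TS follows from one confidence bound and a three-term identity. The only property specific to TS that the argument uses is probability matching on tasks drawn from the agent's own model. The optimism and width estimates hold for any algorithm, so analyzing another sampler requires only a new bound on the mismatch term.

**Limitations.** Like the original theorem, our result concerns imputations drawn from the conditionals of one joint model. The reordered autoregressive sampler of Zhang et al. (2025, Algorithm 3) is covered when it produces those conditionals. The confidence bound (4) also does not exploit feedback shared across actions. Improving the factor $K$ in such problems takes additional work, such as a bound on $\bar\Gamma$.

## A Theory

### A.1 Notation and basic facts

The symbols $\mathbb P$ and $\mathbb E$ refer to running $\mathbb A_{\text{TS-Gen}}(p_\theta)$ on a task $\tau\sim p^*$, and $\mathbb E_t[\cdot]=\mathbb E[\,\cdot\mid\mathcal H_t]$. We fix $[0,1]$-valued versions of the means $\mu_t(a)$. Thus $U_t(a)$ is a fixed $[0,1]$-valued function, defined on every history.

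Two facts follow from the definition of the algorithm.

- **Fresh randomness.** We have $\mathbb P(A_t=a\mid\tau,\mathcal H_t)=q_t(a)$.
- **Probability matching under the model.** If the task is drawn from $p_\theta$, then $(\mathcal H_t,S_t)$ and $(\mathcal H_t,A_t)$ have the same law. Indeed, the likelihood $\prod_{i<t}q_i(A_i)$ of the past actions depends on $\tau$ only through revealed entries, so it cancels in Bayes' rule. Hence $\tau$ and $\hat\tau_t$ have the same law given $\mathcal H_t$, and so do $\pi^*(X_t;\tau)$ and $\pi^*(X_t;\hat\tau_t)$.

Besides Jensen's inequality, we use two textbook results.

- **Hoeffding's lemma** (Hoeffding, 1963). If $W$ takes values in $[0,1]$ and $\eta\in\mathbb R$, then $\mathbb E[e^{\eta(W-\mathbb EW)}]\le e^{\eta^2/8}$.
- **Pinsker's inequality** (Tsybakov, 2009, Lemma 2.5). For probability measures $p$ and $p'$, we have $2\,\mathrm{TV}(p,p')\le\sqrt{2\,\mathrm{KL}(p\,\|\,p')}$.

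### A.2 Lemma 1: Choosing actions in hindsight gains at most their entropy

**Lemma 1 (Weighted union bound).** *For each $t$ and $a$, let $L_t(a)\in[-\infty,\infty)$ be a function of $\mathcal H_{t+1}$ with $\mathbb E_t[e^{L_t(a)}]\le1$. If each $L_t(S_t)$ is integrable, then*

$$\sum_{t=1}^T\mathbb E[L_t(S_t)]\le H(S\mid Z).$$

*Proof.* For a fixed $s\in\mathcal A^T$, put $\rho(s)=\mathbb P(S=s\mid Z)$ and $M(s)=\prod_t e^{L_t(s_t)}$. Conditioning successively on $\mathcal H_T,\dots,\mathcal H_1$ gives $\mathbb E[M(s)\mid Z]\le1$. Therefore

$$\sum_t\mathbb E[L_t(S_t)]-H(S\mid Z)=\mathbb E\big[\log\big(\rho(S)M(S)\big)\big]\overset{(a)}{\le}\log\mathbb E\Big[\sum_s\rho(s)M(s)\Big]\overset{(b)}{\le}0.$$

In (a) we apply Jensen's inequality and bound one nonnegative summand by the sum. In (b) we condition on $Z$ and use $\sum_s\rho(s)=1$. $\square$

### A.3 Proof of Theorem 2

*Proof.* Fix $\lambda>0$ and define $U_t$ by (4). We bound the three terms of (5).

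**Optimism.** Let

$$L_t(a)=\frac{\lambda\,\mathbf 1\{A_t=a\}}{q_t(a)}\big(R_t(a)-U_t(a)\big),$$

with $L_t(a)=0$ when $q_t(a)=0$. This involves only the observed reward, so it is a function of $\mathcal H_{t+1}$. If $U_t(a)=1$, then $L_t(a)\le0$, so $\mathbb E_t[e^{L_t(a)}]\le 1$. Otherwise $U_t(a)=\mu_t(a)+\eta/8$ with $\eta=\lambda/q_t(a)<\infty$, and

$$\mathbb E_t\big[e^{L_t(a)}\big]\overset{(i)}{=}1-q_t(a)+q_t(a)\,\mathbb E_t\Big[e^{\eta(R_t(a)-\mu_t(a))-\eta^2/8}\Big]\overset{(ii)}{\le}1.$$

Since $S_t$ and the rewards are determined by $\tau$, we also have

$$\mathbb E[L_t(S_t)\mid\tau,\mathcal H_t]\overset{(iii)}{=}\lambda\big(R_t(S_t)-U_t(S_t)\big)\mathbf 1\{q_t(S_t)>0\}\overset{(iv)}{\ge}\lambda\big(R_t(S_t)-U_t(S_t)\big).$$

Steps (i) and (iii) use fresh randomness, and (ii) is Hoeffding's lemma. Step (iv) holds because $q_t(S_t)=0$ forces $U_t(S_t)=1$. The computation in (iii) also gives $\mathbb E|L_t(S_t)|\le\lambda$. Lemma 1 therefore yields

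$$\sum_{t=1}^T\mathbb E\big[R_t(S_t)-U_t(S_t)\big]\le\frac{H(S\mid Z)}{\lambda}.\tag{6}$$

**Mismatch.** Let $g_t(\tau)\in[-1,1]$ be the mean of $U_t(S_t)-U_t(A_t)$ when the algorithm is run on the fixed task $\tau$. Probability matching under the model gives $\int g_t\,dp_\theta=0$, so

$$\mathbb E\big[U_t(S_t)-U_t(A_t)\big]=\int g_t\,d(p^*-p_\theta)\le2\,\mathrm{TV}(p^*,p_\theta).\tag{7}$$

**Width.** By fresh randomness and (4),

$$\mathbb E_t\big[U_t(A_t)-R_t(A_t)\big]=\sum_{a\in\mathcal A}q_t(a)\big(U_t(a)-\mu_t(a)\big)\le\frac{\lambda K}{8}.\tag{8}$$

Combining (5)–(8), we obtain

$$\Delta\big(\mathbb A_{\text{TS-Gen}}(p_\theta)\big)\le\frac{H(S\mid Z)}{\lambda T}+\frac{\lambda K}{8}+2\,\mathrm{TV}(p^*,p_\theta).$$

The infimum of the first two terms over $\lambda>0$ is $\sqrt{K\,H(S\mid Z)/(2T)}$, which proves (2). Pinsker's inequality and (1) then give (3). $\square$

### A.4 Proof of Theorem 1

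*Proof.* The first assertion is (2) with $p_\theta=p^*$. For the second, let

$$L_t(a)=\log\frac{\mathbb P(S_t=a\mid\mathcal H_t,A_t,Y_t)}{\mathbb P(S_t=a\mid\mathcal H_t)},$$

with $L_t(a)=0$ when the denominator vanishes. The tower property gives $\mathbb E_t[e^{L_t(a)}]=1$. Since $S_t$ takes finitely many values, $L_t(S_t)$ is integrable, and its mean is $I(S_t;A_t,Y_t\mid\mathcal H_t)$ by definition. Thus

$$\Delta\big(\mathbb A_{\text{TS-Gen}}(p^*)\big)^2\overset{(a)}{\le}\frac1T\sum_t\mathbb E[r_t^2]\overset{(b)}{\le}\frac{\bar\Gamma}{T}\sum_t\mathbb E[L_t(S_t)]\overset{(c)}{\le}\frac{\bar\Gamma\,H(S\mid Z)}{T}.$$

Here (a) is Jensen's inequality, (b) is the hypothesis, and (c) is Lemma 1. $\square$

### A.5 Comparison with other bounds

The following examples are not needed for the proofs.

**Transferring the whole regret does not give (3).** One could apply Theorem 1 to tasks drawn from $p_\theta$ and then change measure to $p^*$. This gives (2) with the entropy computed under $p_\theta$, which can be much larger.

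For example, let $Z$ be constant, let $X_t=t$, and let the oracle choose the best action in each round. Suppose $S$ is deterministic under $p^*$ and uniform on $\mathcal A^T$ under another task distribution $u$. Take $p_\theta=(1-\varepsilon)p^*+\varepsilon u$ with $\varepsilon\in(0,1)$. By concavity, the entropy of $S$ under $p_\theta$ is at least $\varepsilon T\log K$, so the transferred bound is at least $\sqrt{\varepsilon K\log K/2}$. In contrast, for every $K$, the right side of (3) is at most $\sqrt{-2\log(1-\varepsilon)}$ and that of (2) is at most $2\varepsilon$.

**The coefficient on total variation is sharp.** Take $T=1$, $\mathcal A=\{1,2\}$, and constant $Z$. Identify a task with a pair $(x,s)$, where $x\in\{0,1\}$ is the context, action $a$ pays $\mathbf 1\{a=s\}$, and the oracle plays $s$. For $\varepsilon\in(0,1)$, assign the following probabilities.

| $(x,s)$ | $(0,1)$ | $(0,2)$ | $(1,1)$ | $(1,2)$ |
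|---|---|---|---|---|
| $p^*$ | $1-\varepsilon$ | $0$ | $\varepsilon$ | $0$ |
| $p_\theta$ | $1-\varepsilon$ | $\varepsilon-\varepsilon^2$ | $0$ | $\varepsilon^2$ |

Then $H(S\mid Z)=0$ and $\mathrm{TV}(p^*,p_\theta)=\varepsilon$. The agent errs with probability $\varepsilon/(1+\varepsilon)$ in context $0$, and always errs in context $1$. Its regret is therefore $2\varepsilon/(1+\varepsilon)$, whose ratio to the bound (2) tends to one as $\varepsilon\to0$. The excess loss in this example is infinite, so (3) gives no guarantee.
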